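# Sharp Convergence Bounds for Strongly Convex Federated Learning with Sampled Users and Unbalanced Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen et al. stated that federated averaging with a weight-based proximal term and users sampled with replacement can reach a last-iterate error of $O(G^{-2})$ after $G$ rounds. We show that this is false: their algorithm cannot beat order $1/G$ with any deterministic learning rates. We then determine what is attainable. We assume smooth convex local losses, a strongly convex global loss, bounded gradient variance, and bounded local gradients at the optimum. First, a change of the aggregation step alone replaces the usual sampling error $1/n$, where $n$ is the total number of selections, by $U(n)/n^2$, where $U(n)$ is the expected number of distinct users selected. Second, we bound the minimax error over all algorithms for every weight vector, with a fixed number of selections per round. With exact gradients and at least two gradient evaluations per selection, the upper and lower bounds have the same leading constant, up to an arbitrarily small relative change of $n$ and an $O(n^{-2})$ remainder. In this setting we characterize the weights that admit the rate $G^{-2}$. For weights $p_k\sim ck^{-s}$, $s>1$, we obtain the exact asymptotic error. It has order $n^{-2+1/s}$ under proportional sampling and order $n^{1-2s}$ when the server schedules users freely.**

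***Index Terms*—Federated learning, minimax error, partial participation, unbalanced data, variance reduction.**

## I. Introduction

In federated learning (FL), a base station (BS) trains a model with user equipments (UEs) that keep their data locally [2]. In a large network, only a few UEs take part in each round, and many are never contacted. The data are also unbalanced: in the experiments of [1], the local sample sizes follow a power law. This paper studies how the error caused by sampling UEs depends on that imbalance.

Our starting point is Theorem 1 of Nguyen et al. [1]. It concerns a variant of FedAvg [2] and FedProx [3] in which each UE is sampled in proportion to its weight. The theorem bounds the error of the last global model by a sampling term of order $G^{-2}$ and a term that forgets the initial point. We show that this bound is incorrect, prove a replacement, and identify the best bound that any algorithm can have.

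### A. Review of Related Literature

Let $n$ be the total number of selections. Li et al. [4] proved an $O(1/G)$ bound for FedAvg with partial participation on strongly convex losses. Later work relaxed the assumptions and sharpened the analysis of local steps [5]–[8]. When the UEs are treated as samples from an unstructured distribution, the optimal sampling error has order $1/n$, as in the results of Woodworth and Srebro [9].

Variance reduction exploits repeated visits to the same UE. SAGA [10], [11] and SCAFFOLD [5] converge linearly with exact gradients; see [12] for recent results on SCAFFOLD. The linear rates are limited by the frequency with which the rarest UE is drawn, so they say little before the population has been covered. The closest algorithm to our first method is FedVARP of Jhunjhunwala et al. [13], which applies SAGA at the server and was analyzed for nonconvex losses with uniform sampling. Our second method uses the gradient correction of SVRG [14] with an estimated anchor gradient, as in streaming SVRG [15] and Mime [16].

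We also borrow from survey sampling. The anchor gradient is estimated by the Horvitz–Thompson estimator [17]. Its optimality among unbiased estimators is studied in [18], [19], and asymptotically minimax survey strategies are studied in [20]. Inclusion probabilities proportional to size and capped at one are classical, and they were used within single FL rounds in [21]. Our lower bound adapts the proof of the van Trees inequality [22]. Occupancy asymptotics for power laws go back to Karlin [23].

### B. Motivation and Main Contributions

The known bounds either have order $1/n$ or depend on the rarest UE. We ask: *what is the smallest error achievable after $G$ rounds for a given weight vector?* Our results are the following. The positive ones assume smooth convex local losses, a strongly convex global loss, bounded gradient variance, and bounded local gradients at the optimum.

- The algorithm of [1] has worst-case error $\Omega(1/G)$ for all deterministic learning rates (Proposition 1).
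- With the same local updates, sampling rule and form of learning rate decay, a modified aggregation gives a last-iterate sampling error of order $U(n)/n^2$ (Theorem 1). The bound holds at every round and involves neither the number of UEs nor the smallest weight.
- For exact gradients and at least two evaluations per selection, we determine the minimax error with its leading constant, up to explicit remainders. This is done for proportional sampling (Theorem 2) and for free scheduling (Theorem 3). Gradient noise contributes a further term whose order in $n$ we also determine.
- In the same setting, we find exactly when the rate $G^{-2}$ is attainable under proportional sampling (Corollary 1). For power-law weights with exponent $s>3/2$, free scheduling is faster than $G^{-2}$ (Corollary 2).

To our knowledge, neither the rates between $1/n$ and $1/n^2$ nor these minimax constants were known for this optimization problem.

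### C. Paper Organization and Mathematical Notation

Section II gives the model and the counterexample. Section III presents the modified algorithm, Section IV gives the minimax bounds, and Section V concludes. Proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $a\sim b$ when $a/b\to1$.

## II. Preliminaries and Definitions

### A. Network Model

There are $K_{\rm tot}\le\infty$ UEs with weights $p_k>0$ that sum to one. Each of the $G$ rounds makes $K$ selections, with repetitions allowed, and $n=KG$. A selected UE evaluates at most $L$ stochastic gradients.

**Definition 1.** *Under* proportional sampling*, the $n$ selections are independent with law $p$. Under* free scheduling*, the BS chooses them and may use everything it has observed.*

The expected number of distinct UEs seen under proportional sampling is
$$U(n)=\sum_k\big(1-(1-p_k)^n\big).$$

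### B. Loss Function

UE $k$ has loss $F_k:\mathbb R^d\to\mathbb R$ and stochastic gradient $\nabla F_k(\mathbf w,\xi)$. The goal is to minimize $F=\sum_kp_kF_k$, which we assume is finite. We denote its minimizer by $\mathbf w^*$ and its minimum by $F^*$.

### C. Review of the Weighted Proximal Algorithm

The algorithm of [1] uses proportional sampling. In round $g$, a selected UE $k$ sets $\mathbf u_0=\mathbf w_g$ and computes
$$\mathbf u_{\ell+1}=\mathbf u_\ell-\lambda_g\big(\nabla F_k(\mathbf u_\ell,\xi_\ell)+\mu_k(\mathbf u_\ell-\mathbf w_g)\big),\qquad 0\le\ell<L,\tag{1}$$
with $\mu_k=\mu p_k$. The BS takes $\mathbf w_{g+1}$ to be the average of the $K$ returned points $\mathbf u_L$.

Suppose that the proximal losses are $\Gamma$-smooth and $\mu_k$-strongly convex, and that their stochastic gradients at the iterates have second moment at most $\delta$. For $\lambda_g=\lambda_0/(1+ag)$ with $\lambda_0\le2/(\mu+\Gamma)$, Theorem 1 of [1] states that
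$$\mathbb EF(\mathbf w_G)-F^*\le\frac\Gamma2\left(\frac{L^2\lambda_0^2\delta}{K(1+aG)^2}+\prod_{i=0}^{G-1}\Big(1-\frac{2\lambda_0\mu\Gamma}{(\mu+\Gamma)(1+ia)}\Big)\|\mathbf w_0-\mathbf w^*\|^2\right).\tag{2}$$

**Proposition 1.** *Let $0\le\mu<\Gamma$, and let $x_k$ be bounded numbers with $\sum_kp_kx_k=0$ and $v=\sum_kp_kx_k^2>0$. Consider the two scalar problems*
$$F_k(w)=\tfrac12(\Gamma-\mu_k)w^2\pm x_kw$$
*with exact gradients and $w_0=D>0$. Put $\nu=\sum_kp_k(\Gamma-\mu_k)$. For all $K,L,G$ and all deterministic learning rates, on at least one of these problems the algorithm of [1] has*
$$\mathbb EF(w_G)-F^*\ge\frac{\nu}{2(D^{-2}+\nu^2n/v)}.$$
*In particular, (2) is false.*

*Proof:* The second moment of the iterate obeys a scalar recursion, which we minimize over the learning rate. See Appendix A. ∎

The argument in [1] counts only the sampling error of the last round. It also uses strong convexity of the global objective, which the proximal terms do not provide. We therefore assume that property explicitly.

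## III. Federated Learning Algorithm Design

### A. Proposed FL Algorithm Design

We keep the local update (1), with arbitrary $\mu_k\ge0$, and change only the aggregation. As in [10], [13], the BS stores past reports. It discards any report from the first half of the elapsed rounds. This prevents an old report of a rare UE from limiting the rate.

**Algorithm 1.** For $g=0,1,\dots$:

1. The BS draws $k_1,\dots,k_K$ independently from $p$ and sends them $\mathbf w_g$.
2. Selection $i$ runs (1) with fresh samples and reports $\mathbf r_i=(\mathbf w_g-\mathbf u_L)/(L\lambda_g)$.
3. Let $\mathbf h_g^k$ be the latest report of UE $k$ from rounds $\lfloor g/2\rfloor,\dots,g-1$, or $\mathbf 0$ if there is none. If the UE reported several times in that latest round, its first report is used.
4. The BS forms
$$\mathbf v_g=\sum_kp_k\mathbf h_g^k+\frac1K\sum_{i=1}^K\big(\mathbf r_i-\mathbf h_g^{k_i}\big).$$
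5. It sets $\mathbf w_1=\mathbf w_0$, and $\mathbf w_{g+1}=\mathbf w_g-L\lambda_g\mathbf v_g$ for $g\ge1$.

With all $\mathbf h_g^k$ set to zero, the update for $g\ge1$ is that of [1].

### B. Convergence Analysis

*1) Assumptions*

**Assumption 1.** *Each $F_k$ is convex, and $F_k+\frac{\mu_k}2\|\cdot\|^2$ is $\Gamma$-smooth. The global loss $F$ is $\nu$-strongly convex with $0<\nu\le\Gamma$. We put $\kappa=\Gamma/\nu$.*

**Assumption 2.** *Conditionally on the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$. Different evaluations use independent samples.*

**Assumption 3.** *For constants $\zeta,D>0$, we have $\zeta_k:=\|\nabla F_k(\mathbf w^*)\|\le\zeta$ for all $k$, and $\|\mathbf w_0-\mathbf w^*\|\le D$.*

No bound on the gradients along the trajectory is needed. Define
$$Z(n)=\sum_k\zeta_k^2\big(1-(1-p_k)^n\big)\le\min\{\zeta^2U(n),\,nZ(1)\}.\tag{3}$$
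Here $Z(1)=\sum_kp_k\zeta_k^2$ is the usual heterogeneity at the optimum.

*2) Main Results*

Let $\mathbf r_g^k$ be the report that UE $k$ would send at its first selection in round $g$. Let $\bar{\mathbf v}_g$ be the conditional mean of $\mathbf v_g$ given the earlier rounds, and put
$$N_g=\mathbb E\|\mathbf v_g-\bar{\mathbf v}_g\|^2,\qquad R_g=\sum_kp_k\,\mathbb E\|\mathbf r_g^k-\nabla F_k(\mathbf w^*)\|^2 .$$

**Lemma 1.** *If $b_g=g+g_0$ with $g_0\ge1$, then*
$$\sum_{g=1}^{G-1}b_gN_g\le\frac6K\sum_{g=0}^{G-1}b_gR_g+\frac{4b_{G-1}Z(n)}{K^2}.$$

*Proof:* We charge the error of each stored report to the round that produced it. The empty entries account for $Z(n)$. See Appendix B. ∎

**Theorem 1.** *Let Assumptions 1–3 hold. Take $g_0\ge150\kappa^{3/2}$ and $\lambda_g=3/(\nu L(g+g_0))$. For every $G\ge1$, Algorithm 1 satisfies*
$$\mathbb E\|\mathbf w_G-\mathbf w^*\|^2\le\frac{36Z(n)}{\nu^2n^2}+\frac{108\sigma^2}{\nu^2Ln}+\frac{972\kappa^2\big(Z(1)+\sigma^2/L\big)}{\nu^2G^2}+\frac{2g_0^3D^2}{(G+g_0-1)^3}.\tag{4}$$
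*The error $\mathbb EF(\mathbf w_G)-F^*$ is at most $\Gamma/2$ times the right-hand side.*

*Proof:* We bound the local drift and combine a one-round contraction with Lemma 1. See Appendix C. ∎

**Remark 1.** By (3), the first term of (4) never exceeds the usual order $Z(1)/n$. It is also at most $36\zeta^2U(n)/(\nu K G)^2$, so the $G^{-2}$ sampling term of (2) is recovered at the price of the factor $U(n)$. Dominated convergence gives $U(n)=o(n)$ for every fixed $p$. Hence, with exact gradients, Algorithm 1 has error $o(1/G)$ even for infinitely many UEs. This includes the problems of Proposition 1.

## IV. Minimax Error of FL with Sampled Users

### A. Problem Formulation

We now allow every algorithm that fits the network model. The BS knows $p$, the problem constants and the identities of the selected UEs. In each round it sends a message to each selected UE, which makes at most $L$ adaptive gradient queries and replies. Messages, memory and randomization are unrestricted.

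**Definition 2.** *The minimax error is the infimum over algorithms of the supremum of $\mathbb EF(\mathbf w_G)-F^*$. The supremum runs over all problems, in any dimension, that satisfy Assumptions 1–3 with $\mu_k=0$. We denote it by $\mathcal E_{\rm prop}$ under proportional sampling and by $\mathcal E_{\rm free}$ under free scheduling.*

For $0<t<K_{\rm tot}$, let $\tau=\tau(t)$ solve $\sum_k\min\{1,p_k/\tau\}=t$. For $t\ge K_{\rm tot}$, put $\tau=0$. Define
$$V(t)=\sum_k\frac{p_k^2}{e^{tp_k}-1},\qquad W(t)=\sum_kp_k\,(\tau(t)-p_k)_+ .$$
Both functions are nonincreasing. Also $V(t)\le1/t$ and $W(t)\le\tau(t)\le1/t$.

### B. Main Results

**Theorem 2.** *Let $L\ge2$ and $\theta\in(0,\frac12]$. There is a constant $C$, depending only on $\theta,K,\Gamma,\nu,\zeta,D$, such that for every $p$, $G$ and $\sigma$,*
$$(1-\theta)\frac{\zeta^2}{2\nu}V\big((1+\theta)n\big)-\frac C{n^2}\le\mathcal E_{\rm prop}\le(1+\theta)\frac{\zeta^2}{2\nu}V\big((1-\theta)n\big)+\frac C{n^2}+\frac{C\sigma^2}{Ln}.$$

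**Theorem 3.** *Let $L\ge2$ and $\theta\in(0,\frac12]$. Let $J\ge2$ be an integer and $\epsilon=\theta/(5J)$. There is a constant $C$, depending only on $\theta,J,K,\Gamma,\nu,\zeta,D$, such that for every $p$, $G$ and $\sigma$,*
$$(1-\theta)\frac{\zeta^2}{2\nu}W\big((1+\theta)n\big)-\frac C{n^J}\le\mathcal E_{\rm free}\le(1+\theta)\frac{\zeta^2}{2\nu}W\big((1-\theta)n\big)+C\Big(\frac{W(\epsilon n)}n+\frac1{n^J}+\frac{\sigma^2}{Ln}\Big).$$

*Proof of Theorems 2 and 3:* For the upper bounds, we estimate one global gradient accurately and then run Algorithm 1 on corrected losses (Appendix D). For the lower bounds, we reduce the problem to the estimation of a weighted sum of signs (Appendix E). The lower bounds also hold for $L=1$. ∎

The noise term cannot be removed.

**Proposition 2.** *Both minimax errors are at least $\min\{\sigma^2/(32\nu Ln),\ \nu D^2/8\}$.*

*Proof:* This is the standard two-point argument. See Appendix E. ∎

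In the following corollaries, $K,\Gamma,\nu,\zeta,D$ are fixed and $G\to\infty$.

**Corollary 1.** *Let $\sigma=0$ and $L\ge2$. Let $\mathcal P$ be a family of weight vectors, each in nonincreasing order. Then $\sup_{p\in\mathcal P}\mathcal E_{\rm prop}=O(G^{-2})$ if and only if there is $B<\infty$ such that*
$$\sum_{i\ge k}p_i\le Bp_k\quad\text{for all }k\text{ and all }p\in\mathcal P.$$

Thus a $G^{-2}$ bound that is uniform in the population size requires geometrically decaying tails.

**Corollary 2.** *Let $\sigma=0$, $L\ge2$, $K_{\rm tot}=\infty$, and $p_k\sim ck^{-s}$ with $s>1$. Then $U(n)=\Theta(n^{1/s})$, and*
$$\mathcal E_{\rm prop}\sim\frac{\zeta^2}{2\nu}\cdot\frac{c^{1/s}}s\int_0^\infty\frac{x^{1-1/s}}{e^x-1}\,dx\cdot n^{-2+1/s},$$
$$\mathcal E_{\rm free}\sim\frac{\zeta^2}{2\nu}\cdot\frac{c^2}{2s-1}\Big(\frac s{s-1}\Big)^{2s}\,n^{1-2s}.$$

Both corollaries are proved in Appendix F.

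**Remark 2.** For power-law weights, Theorem 2 and Proposition 2 show that the first two terms of (4) have the optimal order in $n$ under proportional sampling. We do not claim that the dependence of (4) on $\kappa$ is optimal. If $\sigma>0$ and $p$, $L$ are fixed, the noise term eventually dominates. The leading constants above describe the regime in which $\sigma^2/(Ln)$ is negligible.

## V. Conclusion

The bound (2) does not hold. For smooth convex local losses with a strongly convex global loss, a modified aggregation gives a sampling error of order $U(n)/n^2$. With exact gradients and $L\ge2$, the best possible error is described, including its constant, by $V$ under proportional sampling and by $W$ under free scheduling, up to the stated remainders. We have not determined the leading constant when gradient noise and sampling error are comparable, or when the global loss is merely convex.

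## Appendix A: Proof of Proposition 1

Both problems have $w^*=0$ and $F(w)=\nu w^2/2$. Every proximal loss has curvature $\Gamma$, so (1) gives
$$u_\ell=w_g-\gamma_{g,\ell}F_k'(w_g),\qquad\gamma_{g,\ell}=\frac{1-(1-\lambda_g\Gamma)^\ell}{\Gamma}.$$
Write $\gamma=\gamma_{g,L}$ and $\nu_k=\Gamma-\mu_k$. Then
$$\mathbb E[w_{g+1}\mid w_g]=(1-\gamma\nu)w_g,$$
$$\mathbb E[w_{g+1}^2\mid w_g]=(1-\gamma\nu)^2w_g^2+\frac{\gamma^2}K\Big(w_g^2\operatorname{Var}_p(\nu_k)\pm2w_g\operatorname{Cov}_p(\nu_k,x_k)+v\Big).$$
By the first identity, $\mathbb Ew_g$ is the same in both problems. Let $m_g$ be the average of $\mathbb Ew_g^2$ over the two problems. The covariance terms cancel in this average, and minimizing over $\gamma$ gives
$$m_{g+1}\ge(1-\gamma\nu)^2m_g+\frac{\gamma^2v}K\ge\Big(\frac1{m_g}+\frac{\nu^2K}v\Big)^{-1}.$$
Hence $1/m_G\le D^{-2}+\nu^2n/v$, which proves the bound.

Now take $\mu>0$, $\lambda_0=1/\Gamma$ and $a=\mu/(\mu+\Gamma)$. Then $\gamma_{g,\ell}\nu_k\in[0,1]$, so each local iterate is a convex combination of $w_g$ and the minimizer of $F_k$. All iterates stay in a bounded interval, and the assumptions of [1] hold with a finite $\delta$. The product in (2) equals
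$$\prod_{i<G}\Big(1-\frac{2a}{1+ia}\Big)\le(1+aG)^{-2}.$$
So (2) would give an $O(G^{-2})$ error on both problems, a contradiction.

## Appendix B: Proof of Lemma 1

Put $H_g=\sum_kp_k\mathbb E\|\mathbf h_g^k-\nabla F_k(\mathbf w^*)\|^2$. Given the earlier rounds, the vectors $\mathbf r_i-\mathbf h_g^{k_i}$ are independent and identically distributed. Therefore
$$N_g\le\frac1K\sum_kp_k\mathbb E\|\mathbf r_g^k-\mathbf h_g^k\|^2\le\frac2K(R_g+H_g).\tag{5}$$

Let $\beta_k=1-(1-p_k)^K$. The event that UE $k$ is selected in round $i$ but not in rounds $i+1,\dots,g-1$ depends only on the selections from round $i$ onward. It is thus independent of $\mathbf r_i^k$, and
$$\mathbb E\|\mathbf h_g^k-\nabla F_k(\mathbf w^*)\|^2=(1-p_k)^{K\lceil g/2\rceil}\zeta_k^2+\sum_{i=\lfloor g/2\rfloor}^{g-1}\beta_k(1-\beta_k)^{g-1-i}\,\mathbb E\|\mathbf r_i^k-\nabla F_k(\mathbf w^*)\|^2 .$$
In the last sum, $b_g\le2b_i$. Also $\sum_{g>i}\beta_k(1-\beta_k)^{g-1-i}\le1$, and
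$$\sum_{g=1}^{G-1}p_k(1-p_k)^{K\lceil g/2\rceil}\le2\sum_{j=1}^Gp_k(1-p_k)^{Kj}\le\frac2K\sum_{j=0}^{n-1}p_k(1-p_k)^j=\frac2K\big(1-(1-p_k)^n\big).$$
It follows that
$$\sum_{g=1}^{G-1}b_gH_g\le2\sum_{i=0}^{G-1}b_iR_i+\frac{2b_{G-1}Z(n)}K.$$
Combining this with (5) proves the lemma.

## Appendix C: Proof of Theorem 1

Write $b_g=g+g_0$, $\eta_g=L\lambda_g=3/(\nu b_g)$, $\vartheta_g=\Gamma\eta_g$ and $\sigma_L^2=\sigma^2/L$. The choice of $g_0$ gives $\vartheta_g\le1/(50\sqrt\kappa)$. Put
$$Q_g=\mathbb E\|\mathbf w_g-\mathbf w^*\|^2,\qquad A_g=\sum_kp_k\mathbb E\|\nabla F_k(\mathbf w_g)-\nabla F_k(\mathbf w^*)\|^2.$$

*Local drift.* Condition on the earlier rounds and fix $k$. The report is the average of the $L$ search directions in (1), so
$$\mathbf r_g^k=\nabla F_k(\mathbf w_g)+\boldsymbol\chi+\boldsymbol\Delta.$$
Here $\boldsymbol\chi$ is the average gradient noise, which has mean zero and second moment at most $\sigma_L^2$. The vector $\boldsymbol\Delta$ is the average change of the gradient of the proximal loss between $\mathbf w_g$ and the points $\mathbf u_\ell$.

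Let $X=\max_{\ell\le L}(\mathbb E\|\mathbf u_\ell-\mathbf w_g\|^2)^{1/2}$. Smoothness gives $(\mathbb E\|\boldsymbol\Delta\|^2)^{1/2}\le\Gamma X$. Summing (1), with orthogonality of the noise terms, gives
$$X\le\eta_g\big(\|\nabla F_k(\mathbf w_g)\|+\sigma_L+\Gamma X\big).$$
Since $\vartheta_g\le1/2$, we get $\Gamma X\le2\vartheta_g(\|\nabla F_k(\mathbf w_g)\|+\sigma_L)$. Averaging over $k$ and over the past,
$$\sum_kp_k\mathbb E\|\boldsymbol\Delta\|^2\le B_g:=12\vartheta_g^2\big(A_g+Z(1)+\sigma_L^2\big).$$
Consequently,
$$\mathbb E\|\bar{\mathbf v}_g-\nabla F(\mathbf w_g)\|^2\le B_g,\qquad\mathbb E\|\bar{\mathbf v}_g\|^2\le2A_g+2B_g,\qquad R_g\le2(A_g+\sigma_L^2+B_g).\tag{6}$$

*One round.* The quantity $\mathbb E\langle\nabla F(\mathbf w_g),\mathbf w_g-\mathbf w^*\rangle$ is at least $\nu Q_g$ by strong convexity. It is at least $A_g/\Gamma$ by cocoercivity of the gradients of the convex $\Gamma$-smooth functions $F_k$ [24, Theorem 2.1.5]. Twice this quantity is therefore at least $\frac32\nu Q_g+A_g/(2\Gamma)$.

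Expand $Q_{g+1}$ and bound the cross term of the bias by $\frac12\eta_g\nu Q_g+2\eta_gB_g/\nu$. For $g\ge1$, (6) gives
$$Q_{g+1}\le(1-\eta_g\nu)Q_g-\frac{\eta_gA_g}{2\Gamma}+2\eta_g^2A_g+\Big(\frac{2\eta_g}\nu+2\eta_g^2\Big)B_g+\eta_g^2N_g.\tag{7}$$

*Summation.* We have $b_g^3(1-3/b_g)\le b_{g-1}^3$ and $b_g^3\eta_g^2=9b_g/\nu^2$. Multiply (7) by $b_g^3$ and sum over $1\le g<G$. Apply Lemma 1, (6), and $14\eta_g\le1/\nu$. This yields
$$b_{G-1}^3Q_G\le g_0^3D^2+\frac{36b_{G-1}Z(n)}{\nu^2K^2}-\sum_{g=1}^{G-1}\frac{b_g^3\eta_gA_g}{2\Gamma}+\sum_{g=0}^{G-1}b_g^3\Big(14\eta_g^2A_g+\frac{3\eta_g}\nu B_g+\frac{12\eta_g^2\sigma_L^2}K\Big).$$
After substituting $B_g$, the coefficient of $A_g$ in the last sum is
$$\frac{b_g^3\eta_g}\Gamma\big(14\vartheta_g+36\kappa\vartheta_g^2\big)\le\frac{b_g^3\eta_g}{2\Gamma}.$$
These terms are absorbed by the negative sum for $g\ge1$. For $g=0$, the term is at most $g_0^3D^2$, because $A_0\le\Gamma^2D^2$. What remains is
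$$b_{G-1}^3Q_G\le2g_0^3D^2+\frac{36b_{G-1}Z(n)}{\nu^2K^2}+\frac{108Gb_{G-1}\sigma_L^2}{\nu^2K}+\frac{972G\kappa^2(Z(1)+\sigma_L^2)}{\nu^2}.$$
Dividing by $b_{G-1}^3$ and using $b_{G-1}\ge G$ gives (4). The bound on the loss follows from smoothness.

## Appendix D: Proof of the Upper Bounds in Theorems 2 and 3

Let $\Phi=V$ under proportional sampling and $\Phi=W$ under free scheduling. Constants denoted by $C$, and thresholds for "large $n$", depend only on the parameters listed in the theorems. For bounded $n$, it suffices to return $\mathbf w_0$ and enlarge $C$.

**Lemma 2.** *Let $L\ge2$, $\epsilon\in(0,1)$ and $t\in[\epsilon n,n]$. For large $n$, there is a procedure that starts from a random point $\mathbf x$, uses at most $t+4\epsilon n$ further selections, and returns $\mathbf x^+$ with*
$$\mathbb E\|\nabla F(\mathbf x^+)\|^2\le(1+\epsilon)^3\zeta^2\Phi(t)+\frac Cn\Big(\mathbb E\|\mathbf x-\mathbf w^*\|^2+\frac{\sigma^2}L\Big).$$

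*Proof:* The procedure has an estimation stage and a correction stage.

*Estimation.* Condition on $\mathbf x$. For $\lceil(t+2\epsilon n)/K\rceil$ rounds, each selected UE reports the average of $L$ stochastic gradients at $\mathbf x$. We use $M_k$ reports of UE $k$, where the counts $M_k$ are independent and are specified below. Let $\pi_k=\Pr(M_k\ge1)$, and let $\mathbf y_k$ be the mean of those reports. The Horvitz–Thompson estimator
$$\hat{\mathbf g}=\sum_{k:M_k\ge1}\frac{p_k}{\pi_k}\mathbf y_k$$
is unbiased for $\nabla F(\mathbf x)$. Its variance is at most
$$\sum_kp_k^2\Big(\frac1{\pi_k}-1\Big)\|\nabla F_k(\mathbf x)\|^2+\frac{\sigma^2}L\sum_k\frac{p_k^2}{\pi_k^2}\,\mathbb E\Big[\frac{1\{M_k\ge1\}}{M_k}\Big].\tag{8}$$

Under proportional sampling, draw an independent Poisson variable $M$ with mean $t$ and use the first $M$ selections. The counts $M_k$ are then independent Poisson variables with means $tp_k$, and $\sum_kp_k^2(1/\pi_k-1)=V(t)$. Moreover,
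$$\mathbb E\Big[\frac{1\{M_k\ge1\}}{M_k}\Big]\le2\,\mathbb E\Big[\frac{1\{M_k\ge1\}}{M_k+1}\Big]=\frac{2\Pr(M_k\ge2)}{tp_k}\le\frac{2\pi_k^2}{tp_k}.$$
The last inequality holds because two Poisson arrivals in an interval require both waiting times to be at most its length. So the last sum in (8) is at most $2/t$.

Under free scheduling, include each UE independently with probability $\pi_k=\min\{1,p_k/\tau(t)\}$, taking $\pi_k=1$ if $\tau(t)=0$. Let $M$ be the number of included UEs, and schedule each of them $1+\lfloor\epsilon np_k\rfloor$ times. This needs at most $M+\epsilon n$ selections, and $\sum_kp_k^2(1/\pi_k-1)=W(t)$. The $k$th term of the last sum in (8) is at most $p_k/(\epsilon n)$ if $\pi_k=1$, and at most $p_k\tau(t)\le p_k/(\epsilon n)$ otherwise.

In both cases, the mean and variance of $M$ are at most $t$. Chebyshev's inequality gives $\Pr(M>t+\epsilon n)\le C/n$. On this event we replace $\hat{\mathbf g}$ by $\mathbf 0$, which makes a squared error of at most $\Gamma^2\|\mathbf x-\mathbf w^*\|^2$. Otherwise the allotted rounds suffice.

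Let $\mathbf e=\hat{\mathbf g}-\nabla F(\mathbf x)$. We have $\|\nabla F_k(\mathbf x)\|\le\zeta+\Gamma\|\mathbf x-\mathbf w^*\|$ and $\Phi(t)\le1/(\epsilon n)$. Young's inequality therefore gives
$$\mathbb E\|\mathbf e\|^2\le(1+\epsilon)\zeta^2\Phi(t)+\frac Cn\Big(\mathbb E\|\mathbf x-\mathbf w^*\|^2+\frac{\sigma^2}L\Big).\tag{9}$$

*Correction.* Condition on $\mathbf x$ and $\hat{\mathbf g}$, and define
$$\tilde F_k(\mathbf w)=F_k(\mathbf w)+\langle\hat{\mathbf g}-\nabla F_k(\mathbf x),\mathbf w\rangle.$$
The weighted sum of these losses is $F+\langle\mathbf e,\cdot\rangle$. Its minimizer $\tilde{\mathbf w}$ satisfies $\nabla F(\tilde{\mathbf w})=-\mathbf e$, so $\|\tilde{\mathbf w}-\mathbf w^*\|\le\|\mathbf e\|/\nu$. Since $\hat{\mathbf g}=\nabla F(\mathbf x)-\nabla F(\tilde{\mathbf w})$, we also have $\|\nabla\tilde F_k(\tilde{\mathbf w})\|\le2\Gamma\|\mathbf x-\tilde{\mathbf w}\|$.

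A UE can estimate $\nabla\tilde F_k(\mathbf w)$ from $\lfloor L/2\rfloor$ fresh evaluations at each of $\mathbf w$ and $\mathbf x$. The estimate is unbiased and has variance at most $6\sigma^2/L$. Run Algorithm 1 on the losses $\tilde F_k$ from $\mathbf x$ for $\lceil\epsilon G\rceil$ rounds, with one local step, $\mu_k=0$ and $g_0=150\kappa^{3/2}$. By (3) and (4), its output $\mathbf x^+$ satisfies
$$\mathbb E\|\mathbf x^+-\tilde{\mathbf w}\|^2\le\frac Cn\Big(\mathbb E\|\mathbf x-\mathbf w^*\|^2+\mathbb E\|\mathbf e\|^2+\frac{\sigma^2}L\Big).$$
Since $\|\nabla F(\mathbf x^+)\|\le\|\mathbf e\|+\Gamma\|\mathbf x^+-\tilde{\mathbf w}\|$, it follows that
$$\mathbb E\|\nabla F(\mathbf x^+)\|^2\le\Big(1+\epsilon+\frac Cn\Big)\mathbb E\|\mathbf e\|^2+\frac Cn\Big(\mathbb E\|\mathbf x-\mathbf w^*\|^2+\frac{\sigma^2}L\Big).$$
For large $n$, we have $1+\epsilon+C/n\le(1+\epsilon)^2$, and (9) gives the stated bound. The two stages use at most $t+3\epsilon n+2K\le t+4\epsilon n$ selections. ∎

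Now put $\epsilon=\theta/(5J)$ and apply Lemma 2 $J$ times, starting from $\mathbf w_0$. Use $t=\epsilon n$ in the first $J-1$ applications and $t=(1-\theta)n$ in the last. The total number of selections is at most $n$.

Let $d_i$ be the mean squared distance to $\mathbf w^*$ after $i$ applications. Strong convexity gives $\|\mathbf w-\mathbf w^*\|\le\|\nabla F(\mathbf w)\|/\nu$, so for $i<J$,
$$d_i\le C\Big(\Phi(\epsilon n)+\frac{\sigma^2}{Ln}+\frac{d_{i-1}}n\Big).$$
Hence $d_{J-1}\le C\big(\Phi(\epsilon n)+\sigma^2/(Ln)+n^{1-J}\big)$. In the last application, use $F-F^*\le\|\nabla F\|^2/(2\nu)$ and $(1+\epsilon)^3\le1+\theta$. The final error is at most
$$(1+\theta)\frac{\zeta^2}{2\nu}\Phi\big((1-\theta)n\big)+C\Big(\frac{\Phi(\epsilon n)}n+\frac1{n^J}+\frac{\sigma^2}{Ln}\Big).$$
This is the upper bound of Theorem 3. Taking $J=2$ and using $V(\epsilon n)\le1/(\epsilon n)$ gives that of Theorem 2.

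## Appendix E: Proof of the Lower Bounds

Fix a finite set $\mathcal S$ of UEs, $\rho\in(0,1)$, $\bar c>0$, and numbers $c_k\in[0,\bar c]$ for $k\in\mathcal S$. Draw $z\in[-\rho/\bar c,\rho/\bar c]$ with density
$$\varphi(z)\propto\big(1-(\bar cz/\rho)^2\big)^2.$$
Given $z$, let $x_k\in\{-1,1\}$, $k\in\mathcal S$, be independent with means $c_kz$. Put $x_k=0$ outside $\mathcal S$, and $T=\sum_kp_kx_k$.

**Lemma 3.** *Suppose that a randomized procedure reveals some of the signs one at a time, possibly adaptively, and returns a bounded estimate $\hat T$. Let $\pi_k$ be the probability that it reveals $x_k$. Then*
$$\mathbb E(\hat T-T)^2\ge(1-\rho^2)\sum_{k\in\mathcal S}\big[(1-\pi_k)(p_k+c_k)^2-c_k^2\big]-\frac{10\bar c^2}{\rho^2}.\tag{10}$$

*Proof:* The bound is affine in the $\pi_k$, so we may condition on the internal randomness and assume that the procedure is deterministic. Let $u=1-\rho^2$ and $y_k=x_k/(1+c_kzx_k)$. Direct calculation gives
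$$\mathbb E[y_k\mid z]=0,\qquad\mathbb E[x_ky_k\mid z]=1,\qquad\mathbb E[y_k^2\mid z]=\frac1{1-c_k^2z^2}\le\frac1u.$$
It also gives $\mathbb E[z\varphi'/\varphi]=-1$ and $\mathbb E(\varphi'/\varphi)^2=10\bar c^2/\rho^2$.

Put $\psi_k=c_k$ if $x_k$ is revealed and $\psi_k=-p_k$ otherwise, and define
$$\Psi=\frac{\varphi'(z)}{\varphi(z)}+\sum_{k\in\mathcal S}\psi_ky_k .$$
Given $z$, a transcript $\omega$ has probability $P_z(\omega)=\prod_{k\text{ revealed}}(1+c_kzx_k)/2$. Given $z$ and $\omega$, the unrevealed $y_k$ have mean zero. The other terms of $\Psi$ add up to $\partial_z\log(\varphi P_z(\omega))$. Since $\varphi$ vanishes at the endpoints,
$$\mathbb E[\hat T\Psi]=\sum_\omega\hat T(\omega)\int\partial_z\big(\varphi(z)P_z(\omega)\big)\,dz=0.$$

Next, expose the remaining signs after the procedure stops. In the resulting order, the next index $k$ and its coefficient $\psi_k$ are determined before $x_k$ is seen. Given $z$, both $\psi_ky_k$ and $p_k(x_k-c_kz)$ are therefore martingale differences. Their orthogonality gives
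$$\mathbb E[(\hat T-T)\Psi]=\sum_{k\in\mathcal S}p_k(c_k-\mathbb E\psi_k)=\sum_{k\in\mathcal S}(1-\pi_k)p_k(p_k+c_k),$$
$$\mathbb E\Psi^2\le\frac{10\bar c^2}{\rho^2}+\frac1u\sum_{k\in\mathcal S}\big(\pi_kc_k^2+(1-\pi_k)p_k^2\big).$$
Substitute these into $\mathbb E(\hat T-T)^2\ge2u\,\mathbb E[(\hat T-T)\Psi]-u^2\,\mathbb E\Psi^2$ to obtain (10). ∎

*Reduction.* Choose $\rho$ so small that $(1-\rho^2)/(1+2\rho)^2\ge1-\theta$ and $2\rho\zeta\le\nu D$. Put $\zeta'=\zeta/(1+2\rho)$, and consider
$$F_k(w)=\frac\nu2w^2-\zeta'x_kw,\qquad w_0=0,$$
with exact gradients. Here $w^*=\zeta'T/\nu$ and $F_k'(w^*)=\zeta'(T-x_k)$. So Assumptions 1–3 hold whenever $|T|\le2\rho$.

Take $\mathcal S\subseteq\{k:p_k\le n^{-1/2}\}$. Then $|\mathbb E[T\mid z]|\le\rho$ and $\sum_{k\in\mathcal S}p_k^2\le n^{-1/2}$. Hoeffding's inequality gives $\Pr(|T|>2\rho)\le2e^{-\rho^2\sqrt n/2}$.

An algorithm can learn $x_k$ only by selecting UE $k$. Let $\hat T$ be the projection of $\nu w_G/\zeta'$ onto $[-1,1]$. Then
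$$F(w_G)-F^*\ge\frac{\zeta'^2}{2\nu}(\hat T-T)^2,\qquad(\hat T-T)^2\le4.$$
Hence the worst-case error of the algorithm is at least
$$\frac{\zeta'^2}{2\nu}\Big(\mathbb E(\hat T-T)^2-8e^{-\rho^2\sqrt n/2}\Big).\tag{11}$$
Put $t=(1+\theta)n$. We may assume that $n$ is large, since otherwise the claimed bounds are negative for large $C$. In both cases below, we let $\mathcal S$ increase to $\{k:p_k\le n^{-1/2}\}$.

*Proportional sampling.* For large $n$ and $k\in\mathcal S$, we have $1-\pi_k=(1-p_k)^n\ge e^{-tp_k}$. Choose
$$c_k=\frac{p_k}{e^{tp_k}-1},\qquad\bar c=\frac1n.$$
The $k$th summand in (10) is then at least $p_k^2/(e^{tp_k}-1)$. The UEs with $p_k>n^{-1/2}$ contribute at most $1/(e^{\sqrt n}-1)$ to $V(t)$. Thus (10) and (11) give the lower bound of Theorem 2.

*Free scheduling.* If $t\ge K_{\rm tot}$, then $W(t)=0$ and there is nothing to prove. Otherwise put $\tau=\tau(t)$, $c_k=(\tau-p_k)_+$ and $\bar c=\tau$. The $k$th summand in (10) is at least
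$$(1-\pi_k)\tau^2-c_k^2=p_k(\tau-p_k)_++\tau^2\min\{1,p_k/\tau\}-\tau^2\pi_k .$$
Every algorithm has $\sum_k\pi_k\le n$. Fewer than $\sqrt n$ UEs have $p_k>n^{-1/2}$, and they contribute nothing to $W(t)$ because $\tau\le1/n$. As $\mathcal S$ increases, the resulting lower bound on the sum in (10) tends to at least
$$W(t)+\tau^2(\theta n-\sqrt n).$$
For large $n$, the second term absorbs the loss $10\tau^2/\rho^2$ in (10). Now (11) gives the lower bound of Theorem 3.

*Proof of Proposition 2.* Let $a=\min\{D,\sigma/(2\nu\sqrt{Ln})\}$ and $w_0=0$. Give all UEs the loss $\nu(w-a)^2/2$, or give all of them the loss $\nu(w+a)^2/2$. Add Gaussian noise of variance $\sigma^2$ to the gradients.

There are at most $Ln$ evaluations, so the Kullback–Leibler divergence between the two transcripts is at most $Ln(2\nu a)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. On one of the two problems, the output therefore has the wrong sign, or is zero, with probability at least $1/4$. The expected error on that problem is at least $\nu a^2/8$.

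## Appendix F: Proofs of Corollaries 1 and 2

*Corollary 1.* The constant in Theorem 2 does not depend on $p$, the function $V$ is nonincreasing, and $V(t)\le1/t$. Thus the uniform $O(G^{-2})$ bound is equivalent to
$$\sup_{p\in\mathcal P}\sup_{t>0}t^2V(t)<\infty.$$
Let $h(x)=x/(e^x-1)$, with $h(0)=1$. This function is decreasing, and $t^2V(t)=\sum_itp_i\,h(tp_i)$.

Since $h\ge1/2$ on $[0,1]$, the choice $t=1/p_k$ gives $\sum_{i\ge k}p_i/p_k\le2t^2V(t)$. This proves necessity.

Conversely, the tail condition implies $\sum_{i:p_i\le x}p_i\le Bx$ for all $x>0$. Grouping the UEs according to $j<tp_i\le j+1$ gives
$$t^2V(t)\le B\sum_{j\ge0}(j+1)h(j)<\infty.$$

*Corollary 2.* Let $f$ be continuous, with $0\le f(x)\le A\min\{1,x\}$ for some constant $A$. Rescaling $k$ by $(c/\tau)^{1/s}$ and applying dominated convergence gives
$$(\tau/c)^{1/s}\sum_kf(p_k/\tau)\longrightarrow\int_0^\infty f(y^{-s})\,dy\qquad(\tau\to0).\tag{12}$$

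Take $f(x)=x^2/(e^x-1)$ and $\tau=1/t$. The substitution $x=y^{-s}$ gives
$$V(t)\sim\frac{c^{1/s}}s\,t^{-2+1/s}\int_0^\infty\frac{x^{1-1/s}}{e^x-1}\,dx.$$

Next take $f(x)=\min\{1,x\}$, for which the integral in (12) equals $s/(s-1)$. Since $U(n)$ lies between $1-1/e$ and $1$ times $\sum_k\min\{1,np_k\}$, we get $U(n)=\Theta(n^{1/s})$. The same limit gives
$$\big(c/\tau(t)\big)^{1/s}\sim\frac{s-1}s\,t.$$

Finally, take $f(x)=x(1-x)_+$. This yields
$$W(t)\sim\tau^2(c/\tau)^{1/s}\frac s{(s-1)(2s-1)}\sim\frac{c^2}{2s-1}\Big(\frac s{s-1}\Big)^{2s}t^{1-2s}.$$

With $J>2s$, the remainders in Theorems 2 and 3 are $o(V(n))$ and $o(W(n))$, respectively. Letting $G\to\infty$ and then $\theta\to0$ completes the proof.
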